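# A Nearly Linearly Convergent Hybrid Conjugate Gradient Method for Nondegenerate Piecewise Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak Wolfe conditions remain meaningful when the objective function has kinks. We ask whether a two-term conjugate gradient method that uses only these conditions can converge rapidly to a point on a kink. Within the interval of parameters found by Dai and Yuan, every method needs at least of order $1/\varepsilon$ iterations, from some starting points, to reduce $|u|+v^2$ below $\varepsilon$. We propose a restarted hybrid method that slightly exceeds the Dai–Yuan parameter once a step has violated the strong Wolfe conditions. Suppose that its line searches succeed and its iterates are bounded. Then it has a stationary cluster point for every locally Lipschitz function. If the function is piecewise smooth and nondegenerate at the stationary cluster points, the function values come within $\varepsilon$ of their limit in $O(\log^2(1/\varepsilon))$ iterations. This covers generic finite minimax problems, convex or not. The order $\log^2(1/\varepsilon)$ cannot be improved, uniformly in the dimension, by two-term descent methods that amplify the previous normalized direction by a bounded factor.

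**Keywords:** nonsmooth optimization, conjugate gradient method, weak Wolfe conditions, piecewise smooth function, rate of convergence

**AMS subject classification:** 49J52, 65K05, 90C30

## 1. Introduction

Dai and Yuan [6] found an interval of conjugate gradient parameters for which the weak Wolfe conditions ensure descent and global convergence. They then asked whether such an analysis can lead to a better algorithm, and gave numerical evidence that it can. We take up this question for functions with kinks, where strong Wolfe steps often do not exist and the weak conditions are indispensable.

We consider the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is locally Lipschitz and one element $g(x)$ of the Clarke subdifferential $\partial f(x)$ is available at each point. A point $x$ is stationary if $0\in\partial f(x)$. With $g_k=g(x_k)$, the methods have the form
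$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$
$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$
We speak of a descent method if $g_k^Td_k<0$ for all $k$. The steplength $\alpha_k>0$ satisfies the weak Wolfe conditions
$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{1.4}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$
where $0<\delta<\sigma<1$. In terms of
$$l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}, \tag{1.6}$$
condition (1.5) reads $l_k\le\sigma$, whereas the strong Wolfe conditions require $|l_k|\le\sigma$.

The Dai–Yuan parameter [5] is
$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}, \tag{1.7}$$
and the interval of [6] is
$$-\frac{1-\sigma}{1+\sigma}\le\frac{\beta_k}{\beta_k^{DY}}\le1. \tag{1.8}$$
It contains the two hybrids of (1.7) and the Hestenes–Stiefel formula proposed there. The convergence proof in [6] rests on the fact that (1.8) and (1.5) imply descent and $|\xi_k|\le1$, where
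$$\xi_k=\beta_k\,\frac{g_{k-1}^Td_{k-1}}{g_k^Td_k}. \tag{1.9}$$
We call $\xi_k$ the *amplification factor*. Solving (1.9) and (1.3) for $\beta_k$ gives
$$\beta_k=\frac{\xi_k\|g_k\|^2}{d_{k-1}^T(\xi_kg_k-g_{k-1})}. \tag{1.10}$$
Thus $\xi_k=0$ is a restart, and $\xi_k=1$ gives (1.7).

Lewis and Overton [14] observed that the BFGS method with a weak Wolfe line search typically converges linearly on nonsmooth functions. Low-storage methods with the same line search are less reliable. Asl and Overton proved that the gradient method [2] and the scaled memoryless BFGS method [3] can stall at nonstationary points of very simple convex functions.

Convergence guarantees have mostly been obtained by leaving the form (1.2)–(1.5). The conjugate subgradient methods of Wolfe [18] and Lemaréchal [12] use null steps, and other conjugate gradient methods work with a smooth regularization of $f$ [11]. Han and Lewis [10] and Zhang and Sra [19] prove linear rates for classes of convex piecewise smooth functions, with storage that grows with the number of pieces.

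The closest result to ours is due to Davis and Jiang [8]. Their low-storage method locally needs $O(\log^3(1/\varepsilon))$ function and subgradient evaluations, and it also handles nondegenerate minimizers that are not piecewise smooth. At each iterate it runs inner subgradient loops over a grid of radii. We know of no earlier method of the form (1.2)–(1.5) with a proved faster than polynomial rate when $f$ grows linearly across a ridge and quadratically along it.

We show that such a rate becomes possible as soon as the bound $|\xi_k|\le1$ is exceeded. Our method uses (1.10) with $\xi_k\in\{0,1,1+\theta\}$, where $\theta>0$ follows a fixed schedule. It stores $O(n)$ numbers, needs no constants of the problem, and reduces to the linear conjugate gradient method on strictly convex quadratics with exact line searches. Assume that its line searches succeed, that its iterates are bounded, and that $f$ is piecewise smooth and nondegenerate (assumption 2.3) at the stationary cluster points. Then, whichever weak Wolfe steps are taken,
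$$f(x_k)-\lim_{i\to\infty}f(x_i)\le Ce^{-c\sqrt k} \tag{1.11}$$
for some $C,c>0$.

Near a ridge, condition (1.5) keeps the component of the normalized direction across the ridge bounded. The factor $1+\theta$ then makes the small component along the ridge grow geometrically, until the line search is forced to take a long step.

Several ingredients of this argument have a history. The normalized recurrence is a relaxation method for linear inequalities [1], and such methods have been used to find nonsmooth descent directions [17]. Lemma 2.2 is a perceptron argument [16], and lemma 2.4 is related to the boundedness theorem of Block and Levin [4]. Beta encoders [7] likewise gain exponential accuracy by amplifying a bounded residual. The division into a normal and a tangential case in theorem 2.5 follows [8].

Section 2 estimates the progress between two restarts. Section 3 gives lower bounds of order $1/\varepsilon$ for $|\xi_k|\le1$, and of order $\log^2(1/\varepsilon)$, in growing dimension, for bounded $\xi_k$. The hybrid method and the proof of (1.11) are in section 4. The last section discusses the limitations of the results.

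## 2. Methods beyond the interval (1.8)

The following assumption is in force throughout.

**Assumption 2.1.** The function $f$ is locally Lipschitz and $g(x)\in\partial f(x)$. At every iteration, $g_k\ne0$ and the line search returns a steplength satisfying (1.4) and (1.5).

Success of the line search has to be assumed, because $g_k^Td_k<0$ need not give a decrease from a point lying exactly on a kink. It can be ensured in the following common situation. Let $f$ be bounded below and be a continuous selection of finitely many distinct real analytic functions on $\mathbb R^n$. Let $Z$ be the null set on which two of them agree. If $x_k\notin Z$, the search line meets $Z$ in a discrete set, while the weak Wolfe steps have positive measure [14]. Hence $x_{k+1}$ can again be chosen outside $Z$.

For any descent method (1.2), (1.3), put
$$\lambda_k=-\frac1{g_k^Td_k},\qquad p_k=\lambda_kd_k,\qquad a_k=\frac{\alpha_k}{\lambda_k}.$$
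Then (1.2)–(1.4) become
$$x_{k+1}=x_k+a_kp_k,\qquad 0<a_k\le\frac{f(x_k)-f(x_{k+1})}{\delta}, \tag{2.1}$$
$$p_k=\xi_kp_{k-1}-\lambda_kg_k,\qquad g_k^Tp_k=-1. \tag{2.2}$$
Since $l_{k-1}=-g_k^Tp_{k-1}$, it follows that
$$\lambda_k=\frac{1-\xi_kl_{k-1}}{\|g_k\|^2},\qquad 
\|p_k\|^2=\xi_k^2\|p_{k-1}\|^2+\frac{1-\xi_k^2l_{k-1}^2}{\|g_k\|^2}. \tag{2.3}$$

Let $0<\theta\le(1-\sigma)/2$. A *$\theta$-cycle of length $T$* consists of $T$ iterations, numbered $t=0,\dots,T-1$. It starts with $d_0=-g_0$, and for $t\ge1$ it uses (1.10) with
$$\xi_t=\begin{cases}1&\text{if }|l_i|\le\sigma\text{ for all }0\le i<t,\\ 1+\theta&\text{otherwise.}\end{cases} \tag{2.4}$$
If $g_{t-1}^Td_{t-1}<0$, then $l_{t-1}\le\sigma$, and so
$$1-\xi_tl_{t-1}\ge\frac{1-\sigma}2. \tag{2.5}$$
Hence (1.10) is well defined, and $g_t^Td_t=-\|g_t\|^2/(1-\xi_tl_{t-1})<0$. By induction, descent holds throughout the cycle. With $p_{-1}=0$, $l_{-1}=0$ and $\xi_0=1$, relations (2.2), (2.3) and (2.5) also hold for $t=0$.

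We write $B(x,\rho)$ for the closed ball with centre $x$ and radius $\rho$. The first lemma treats a region in which the gradients have a common descent direction.

**Lemma 2.2.** Suppose that $\|w\|=1$, and that $\|g(x)\|\le G$ and $g(x)^Tw\ge\gamma>0$ on $B(x_0,\rho)$. Let $T_1$ be the least integer larger than $36(G/\gamma)^4/(1-\sigma)^2$. Then any $\theta$-cycle from $x_0$ with $\theta\le1/T_1$ and length at least $T_1$ reduces $f$ by at least $\delta\gamma\rho/(3\sqrt{T_1})$.

*Proof.* Suppose that $t<T_1$ and that $x_0,\dots,x_t$ lie in the ball. Since $1\le\xi_i\le1+1/T_1$, relations (2.2), (2.3) and (2.5) give
$$\frac{(t+1)(1-\sigma)\gamma}{2G^2}\le-w^Tp_t\le\|p_t\|\le\frac{3\sqrt{t+1}}{\gamma}.$$
This is impossible for $t=T_1-1$, so the iterates leave the ball. Until they do, $\|p_t\|\le3\sqrt{T_1}/\gamma$. The assertion follows by summing (2.1). □

We now describe the stationary points at which fast convergence will be proved.

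**Assumption 2.3.** Near $x^*$ there are $C^2$ functions $f_1,\dots,f_m$, a $C^2$ submanifold $\mathcal M$ containing $x^*$, and a number $\mu>0$ with the following properties.

(1) For each $x$ near $x^*$ there is an index $i(x)$ such that $f(x)=f_{i(x)}(x)$ and $g(x)=\nabla f_{i(x)}(x)$. All the $f_i$ coincide on $\mathcal M$. If $\dim\mathcal M<n$, then $\nabla f_i(x^*)\ne0$ for every $i$.

(2) If $\pi(x)$ is the point of $\mathcal M$ nearest to $x$, then $f(x)\ge f(\pi(x))+2\mu\|x-\pi(x)\|$ for $x$ near $x^*$.

(3) The gradient $h$ of the restriction of $f$ to $\mathcal M$ satisfies $h(x^*)=0$ and $\|h(y)\|^2\ge\mu(f(y)-f(x^*))$ for $y\in\mathcal M$ near $x^*$.

The main example is $f=\max_if_i$, with $g(x)$ the gradient of an active piece. Discard the pieces that are inactive at $x^*$, and impose the usual nondegeneracy conditions:

- the gradients $\nabla f_i(x^*)$ are affinely independent;
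- zero is a convex combination of them with positive weights;
- the restriction of $f$ to $\mathcal M=\{f_1=\dots=f_m\}$ has a nonsingular Hessian at $x^*$.

By the first two conditions, $\max_i\nabla f_i(x^*)^Tw>0$ for every nonzero $w$ normal to $\mathcal M$ at $x^*$, and no gradient vanishes if $m\ge2$. This gives (1) and, by continuity, (2). The third condition gives (3).

Similar reasoning applies to an $\ell_1$ penalty function at a KKT point of an equality constrained problem. There the constraint gradients must be independent, the reduced Hessian nonsingular, and the penalty parameter larger than the moduli of the multipliers.

Let $\dim\mathcal M<n$. Put $u(x)=x-\pi(x)$, and let $P_y$ be the orthogonal projector onto the normal space at $y\in\mathcal M$. Then $h(y)=(I-P_y)\nabla f_i(y)$ for every $i$. After decreasing $\mu$, we can find $G,L\ge1\ge\mu$ and $0<\rho_0\le1/L$ such that, for all $x,x'\in B(x^*,\rho_0)$ and $y\in\mathcal M\cap B(x^*,\rho_0)$, assumption 2.3 applies and
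$$\mu\le\|\nabla f_i(x)\|\le G,\qquad\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|, \tag{2.6}$$
$$g(x)^Tu(x)\ge\mu\|u(x)\|, \tag{2.7}$$
$$\|Du(x)-P_y\|\le L\|x-y\|,\qquad\|h(y)\|\le L\|y-x^*\|. \tag{2.8}$$
Inequality (2.7) follows from part (2) of the assumption and Taylor's formula for $f_{i(x)}$. For (2.8) we use that $P_y$ is a $C^1$ function of $y$, and that $\pi$ is $C^1$ near $\mathcal M$ with $D\pi(x)=I-P_{\pi(x)}+O(\|u(x)\|)$; see [13]. In the rest of this section, a *constant* is a positive number depending only on $\delta,\sigma,m,\mu,G,L$ and $\rho_0$.

Fix $y\in\mathcal M$ with $0<\tau:=\|h(y)\|\le\mu/4$, and suppose that
$$\mathc D$$

$$\mathcal D=B\bigl(y,\tau/(10L)\bigr)\subset B(x^*,\rho_0).$$
For a $\theta$-cycle, split the vectors into their normal and tangential parts at $y$:
$$g_t=b_t+h_t,\quad b_t=P_yg_t,\qquad p_t=q_t+z_t,\quad q_t=P_yp_t.$$
Put $u_t=u(x_t)$, and define
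$$S_{-1}=0,\qquad S_t=\xi_tS_{t-1}+\lambda_t.$$
We call $t\in\{0,\dots,T-1\}$ *admissible* if $x_0,\dots,x_t\in\mathcal D$ and $S_t\tau^2\le4$. The admissible indices form an initial segment.

If $x_t\in\mathcal D$, then $\|h_t-h(y)\|\le\tau/10$. With $\nu=\mu/2$ and $\lambda_{\min}=(1-\sigma)/(2G^2)$, we therefore have
$$\nu\le\|b_t\|\le G,\qquad b_t^Tu_t\ge\nu\|u_t\|,\qquad\lambda_t\ge\lambda_{\min}. \tag{2.9}$$
The vector $-z_t/S_t$ is a convex combination of $h_0,\dots,h_t$, and $b_t^Tq_t=-1-h_t^Tz_t$. Hence, for admissible $t$,
$$\|z_t\|\le1.1\,S_t\tau,\qquad-1+0.79\,S_t\tau^2\le b_t^Tq_t\le4. \tag{2.10}$$
Finally, squaring $\xi_tq_{t-1}=q_t+\lambda_tb_t$ gives
$$\|q_t\|^2=\xi_t^2\|q_{t-1}\|^2-2\lambda_tb_t^Tq_t-\lambda_t^2\|b_t\|^2. \tag{2.11}$$

The next lemma is the central estimate. It says that the amplification does not make the normal part grow.

**Lemma 2.4.** There is a constant $K$ such that, if $\theta$ and $\tau$ are smaller than suitable constants, then $\|q_t\|\le K$ for every admissible $t$.

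*Proof.* Define, in this order,
$$\gamma=\frac{\nu^2}{16G},\qquad\Lambda=\left\lceil\frac{2(8+3G^2/\nu^2)}{\gamma^2\lambda_{\min}}\right\rceil,\qquad W=(\Lambda+1)^m,$$
$$E=5+\frac{3G^2W}{\nu^2},\qquad Q=E+\frac{2GE}\gamma,\qquad A=1+\frac1{\nu^2},\qquad K^2=Q^2+(W+1)A.$$
We require
$$6\theta K^2\le\lambda_{\min},\qquad\theta GWK\le1,\qquad\tau K\le1. \tag{2.12}$$

Suppose that $t^*$ is the first admissible index with $\|q_{t^*}\|>K$. Since $\xi_t^2-1\le3\theta$, relations (2.9)–(2.12) give, for $t\le t^*$,
$$\|q_t\|^2-\|q_{t-1}\|^2\le\tfrac12\lambda_{\min}+2\lambda_t-\nu^2\lambda_t^2\le A. \tag{2.13}$$
Let $s$ be the last index before $t^*$ with $\|q_s\|^2\le Q^2+A$. By (2.13), $\|q_s\|\ge Q$ and $t^*-s>W$. Thus
$$Q\le\|q_s\|\le\|q_t\|\le K\qquad\text{for }t\in\mathcal W:=\{s+1,\dots,s+W\}. \tag{2.14}$$
We derive a contradiction in three steps.

*Step 1: the direction changes little in $\mathcal W$.* For $t\in\mathcal W$, put
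$$R_t=\sum_{j=s+1}^t\lambda_j,\qquad v_t=\sum_{j=s+1}^t\lambda_jb_j.$$
Summing (2.13) and using (2.14), we get $\nu^2\sum_{j=s+1}^t\lambda_j^2\le3R_t$. By (2.9) and the Cauchy–Schwarz inequality,
$$\lambda_{\min}(t-s)\le R_t\le3(t-s)/\nu^2. \tag{2.15}$$
Moreover,
$$q_t=q_s-v_t+e_t,\qquad\|e_t\|\le\theta WK\le1/G, \tag{2.16}$$
where $e_t=\sum_{j=s+1}^t(\xi_j-1)q_{j-1}$. Hence $\|q_t-q_s\|\le GR_t+1/G$, and (2.10) yields
$$|b_t^Tq_s|\le5+G^2R_t\le E. \tag{2.17}$$

*Step 2: the vectors $b_t$, $t\in\mathcal W$, have a common descent direction.* If $t,t+1\in\mathcal W$, the segment from $x_t$ to $x_{t+1}$ lies in $\mathcal D$. By (2.8), (2.10) and (2.12),
$$\|u_{t+1}-u_t-a_tq_t\|\le a_t\frac{\tau\|p_t\|}{10}\le a_t\frac{\tau K+4.4}{10}\le a_t.$$
So, for $i<j$ in $\mathcal W$, the difference $u_j-u_i$ is a positive multiple of a vector within distance $E$ of $q_s$. In particular $u_j\ne u_i$. By (2.17), for all $t\in\mathcal W$,
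$$|b_t^T(u_j-u_i)|\le\frac{2GE}{Q-E}\|u_j-u_i\|\le\gamma(\|u_i\|+\|u_j\|). \tag{2.18}$$
It follows from (2.9) and (2.18) that
$$\nu\|u_i\|\le b_i^Tu_i\le G\|u_j\|+\gamma(\|u_i\|+\|u_j\|).$$
Thus $\|u_j\|\ge\nu\|u_i\|/(4G)$. The same holds with $i$ and $j$ interchanged, so both vectors are nonzero. Using (2.18) again, we obtain
$$b_j^Tu_i\ge(\nu-\gamma)\|u_j\|-\gamma\|u_i\|\ge\Bigl(\frac{\nu^2}{8G}-\gamma\Bigr)\|u_i\|=\gamma\|u_i\|.$$
By (2.9), the inequality $b_j^Tu_i\ge\gamma\|u_i\|$ also holds for $j=i$. Taking $i=s+1$, we conclude that
$$\|v_t\|\ge\gamma R_t\qquad(t\in\mathcal W). \tag{2.19}$$

*Step 3: too many pieces occur.* Call $j\in\mathcal W$ *new* if the piece $i(x_j)$ has not occurred earlier in $\mathcal W$. Given $t\in\mathcal W$, let $\hat t$ be the last new index not exceeding $t$.

For $s<j\le t$ there is a new index $j'\le\hat t$ with the same piece, so $\|b_j-b_{j'}\|\le\tau/5$. By (2.16), (2.10), (2.12) and (2.17),
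$$b_j^Tv_j\le b_j^Tq_s+2\le b_{j'}^Tq_s+3\le8+G^2R_{\hat t}.$$
Together with (2.19), this gives
$$\gamma^2R_t^2\le\|v_t\|^2\le2\sum_{j=s+1}^t\lambda_jb_j^Tv_j\le2R_t\,(8+G^2R_{\hat t}).$$
By (2.15), therefore, $t-s\le\Lambda(\hat t-s)$.

Consequently, if $s+k$ is new and $(\Lambda+1)k\le W$, there is another new index in $(s+k,\,s+(\Lambda+1)k]$. Since $s+1$ is new and $W=(\Lambda+1)^m$, there are at least $m+1$ new indices. This is impossible, as there are only $m$ pieces. □

We can now show that a cycle of logarithmic length removes a fixed fraction of the error.

**Theorem 2.5.** Let assumption 2.3 hold at $x^*$. There are positive numbers $\rho_1,\bar\theta,C_1$ and $\eta<1$ with the following property. Suppose that $x_0\in B(x^*,\rho_1)$ and $\Delta=f(x_0)-f(x^*)>0$. Then every $\theta$-cycle from $x_0$ with $\theta\le\bar\theta$ and length
$$T\ge\frac{C_1}\theta\log\frac1\Delta \tag{2.20}$$
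reduces $f$ by at least $\eta\Delta$. If $\dim\mathcal M<n$, the four numbers depend only on $\delta,\sigma,m,\mu,G,L$ and $\rho_0$.

*Proof.* We take $\rho_1$ so small that $\Delta\le1/e$ and that all the balls below lie in the region where our estimates hold.

If $\dim\mathcal M=n$, then $f$ is smooth near $x^*$. Let $L$ be a Lipschitz constant of its gradient. Lemma 2.2 applies with $w=g_0/\|g_0\|$, $\rho=\|g_0\|/(2L)$, $\gamma=\|g_0\|/2$ and $G=3\gamma$. The decrease is at least a fixed multiple of $\|g_0\|^2\ge\mu\Delta$.

Now let $\dim\mathcal M<n$, $y=\pi(x_0)$ and $\tau=\|h(y)\|$. Then $\tau\le2L\rho_1$ and
$$\Delta\le G\|u_0\|+\tau^2/\mu\le(G+1/\mu)\max\{\|u_0\|,\tau^2\}. \tag{2.21}$$

*Normal case: $\|u_0\|\ge\tau^2$.* Put $\rho=\mu\|u_0\|/(8G)$. By (2.8), the map $u$ has Lipschitz constant at most $2$. For $x\in B(x_0,\rho)$, inequality (2.7) gives
$$g(x)^Tu_0\ge\mu(\|u_0\|-2\rho)-2G\rho\ge\mu\|u_0\|/2.$$
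Lemma 2.2 with $w=u_0/\|u_0\|$ yields a decrease of at least a constant times $\|u_0\|$. By (2.21), this suffices.

*Tangential case: $\|u_0\|<\tau^2$.* We take $\rho_1$ and $\bar\theta$ so small that lemma 2.4 applies, $\|x_0-y\|\le\tau/(20L)$, and the index $0$ is admissible. If $x_t\in\mathcal D$, and either $t=0$ or $t-1$ is admissible, then $|g_t^Tp_{t-1}|\le GK+5$. Hence
$$\lambda_t\le\lambda_{\max}:=(11+2GK)/\mu^2. \tag{2.22}$$

We first show that amplification starts early. Let $t_0=\lceil G^2(K+1)^2/(1-\sigma^2)\rceil$, and suppose that $t_0$ is admissible and $\xi_{t_0}=1$. Then (2.3) and (2.4) give
$$\|p_{t_0}\|^2\ge(1-\sigma^2)(t_0+1)/G^2>(K+1)^2.$$
On the other hand, $\|p_{t_0}\|\le K+1.1\tau(t_0+1)\lambda_{\max}\le K+1$ if $\rho_1$ is small. This contradiction shows that
$$4/\tau^2\ge S_t\ge\lambda_{\min}(1+\theta)^{t-t_0}$$
for every admissible $t\ge t_0$. By (2.21), we can therefore choose $C_1$ so that any cycle satisfying (2.20) has a first inadmissible index $\bar t<T$.

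We claim that $x_{\bar t}\notin\mathcal D$. Otherwise $S_{\bar t}\tau^2>4$. Let $t'$ be the first index with $S_{t'}\tau^2\ge2$. Up to $\bar t$, each increment of $S_t\tau^2$ is at most $4\theta+\lambda_{\max}\tau^2$, so
$$(\bar t-t'+1)(4\theta+\lambda_{\max}\tau^2)>2. \tag{2.23}$$
For $t'\le t<\bar t$, inequality (2.10) gives $b_t^Tq_t\ge1/2$. By (2.11) and (2.12),
$$\|q_t\|^2\le\|q_{t-1}\|^2+3\theta K^2-\lambda_{\min}\le\|q_{t-1}\|^2-\lambda_{\min}/2.$$
Thus $\bar t-t'\le2K^2/\lambda_{\min}$. This contradicts (2.23) when $\bar\theta$ and $\rho_1$ are small, and the claim follows.

For $t<\bar t$ we have $\|p_t\|\le K+4.4/\tau\le6/\tau$. Hence (2.1) implies
$$\frac\tau{20L}\le\|x_{\bar t}-x_0\|\le\frac{6}{\delta\tau}\bigl(f(x_0)-f(x_{\bar t})\bigr).$$
The decrease is at least $\delta\tau^2/(120L)$, and (2.21) completes the proof. □

## 3. Lower bounds in terms of the factor (1.9)

In this section the parameters and steplengths are arbitrary, apart from the stated conditions. They may even be chosen with full knowledge of $f$. The two test functions contain a term $|u|$, and the corresponding component of $g$ is $\pm1$, also when $u=0$. Both are convex and satisfy assumption 2.3 at the origin, with $m=2$ and $\mathcal M=\{u=0\}$. We set $\xi_1=0$ and $p_0=0$.

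The first result applies to every method in the interval (1.8), with or without restarts.

**Theorem 3.1.** Apply a descent method (1.2)–(1.4) with $|\xi_k|\le1$ to $f(u,v)=|u|+v^2$.

(1) If $v_1=2\sqrt\varepsilon$ and $|u_1|\le\varepsilon$, then $f(x_{k+1})\le\varepsilon$ requires $k\ge\delta^2/(25\varepsilon)$.

(2) From any starting point, if $|u_k|\le v_k^2$ for infinitely many $k$, then $\limsup_{k\to\infty}kf(x_k)\ge\delta^2/8$.

*Proof.* Write $\phi_k=f(x_k)$. Since $\|g_k\|\ge1$, relation (2.3) gives $\|p_k\|\le\sqrt k$. In case (1), it follows from (2.1) that
$$\sqrt\varepsilon\le|v_{k+1}-v_1|\le\sqrt k\,\phi_1/\delta\le5\varepsilon\sqrt k/\delta.$$

In case (2) we may assume that $\phi_k\to0$, so that $v_k\to0$. Then
$$|v_k|\le\frac1\delta\sum_{j\ge k}\sqrt{j\phi_j}\;\frac{\phi_j-\phi_{j+1}}{\sqrt{\phi_j}}\le\frac{2\sqrt{\phi_k}}\delta\,\sup_{j\ge k}\sqrt{j\phi_j}.$$
Whenever $|u_k|\le v_k^2$, we have $|v_k|\ge\sqrt{\phi_k/2}$. The assertion follows. □

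The next example limits what any bounded amplification can achieve. It uses a tridiagonal quadratic of the kind familiar from smooth lower bounds [15].

Let $N\ge3$. Let $H$ be the symmetric tridiagonal $N\times N$ matrix with off-diagonal entries $-1$ and diagonal $(5/2,\dots,5/2,2)$. Its eigenvalues lie in $[1/2,9/2]$. Consider
$$f(u,v)=|u|+\tfrac12v^THv,\qquad(u,v)\in\mathbb R\times\mathbb R^N, \tag{3.1}$$
with the starting point
$$v_1=R\,(2^{-1},2^{-2},\dots,2^{-N})^T,\qquad|u_1|\le R^2/4,\qquad R=2^{-N}. \tag{3.2}$$

**Theorem 3.2.** Apply a descent method (1.2)–(1.4) with $|\xi_k|\le\Xi$, where $\Xi\ge1$, to (3.1), (3.2). If $f(x_k)\le\varepsilon:=2^{-4N-4}$, then
$$k\ge\frac{N^2}{\log_2(250\,\Xi/\delta)}=\frac{(\log_2(1/\varepsilon)-4)^2}{16\log_2(250\,\Xi/\delta)}.$$

*Proof.* We have $Hv_1=(R,0,\dots,0)^T$ and $f(x_1)\le R^2$. Hence all iterates satisfy $\|Hv_k\|\le3R$ and $\|v_k\|\le2R$.

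Write $p_k=(q_k,z_k)\in\mathbb R\times\mathbb R^N$ and $\kappa_k=1+R\|z_k\|$. From $g_k^Tp_k=-1$, (2.1) and $a_k\|z_k\|\le4R$, we get
$$|q_k|\le3\kappa_k,\qquad a_k\kappa_k\le5R^2/\delta. \tag{3.3}$$
The two components of (2.2) give
$$\lambda_k\le3\kappa_k+3|\xi_k|\kappa_{k-1},\qquad|\xi_k|\kappa_{k-1}\le\Xi+\kappa_k+3R^2\lambda_k.$$
Since $9R^2\le1/2$, it follows that
$$|\xi_k|\kappa_{k-1}\le5\Xi\kappa_k,\qquad\lambda_k\le18\Xi\kappa_k. \tag{3.4}$$

Introduce the norm $\|y\|_*=\max_jR^{-2(j-1)}|y^{(j)}|$, where $y^{(j)}$ is the $j$th coordinate. As $H$ is tridiagonal, $\|Hy\|_*\le2R^{-2}\|y\|_*$. Put $V_k=\|Hv_k\|_*$ and $Z_k=\|z_k\|_*/\kappa_k$. Then $V_1=R$ and $Z_0=0$, and (3.3) and (3.4) yield
$$Z_k\le5\Xi Z_{k-1}+18\Xi V_k,\qquad V_{k+1}\le V_k+10Z_k/\delta.$$
By induction, $\max\{Z_k,V_{k+1}\}\le R\Gamma^k$, where $\Gamma=250\,\Xi/\delta$. The last coordinate therefore satisfies
$$|v_k^{(N)}-v_1^{(N)}|\le R^{2N-2}\sum_{i<k}a_i\kappa_iZ_i\le R^{2N+1}\Gamma^k.$$
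Now $v_1^{(N)}=R^2$, whereas $f(x_k)\le\varepsilon$ implies $\|v_k\|\le2\sqrt\varepsilon=R^2/2$. Thus $\Gamma^k\ge2^{2N^2-N-1}\ge2^{N^2}$. □

## 4. A nearly linearly convergent hybrid method

Theorem 2.5 needs a sufficiently small $\theta$ and a sufficiently long cycle, and neither threshold is known in advance. We therefore lengthen the cycles gradually, and let each of a decreasing sequence of values of $\theta$ recur periodically.

**Algorithm 4.1.** For $j=1,2,\dots$, let $J_j$ be the largest power of two that divides $j$, and put
$$\theta_j=\frac{1-\sigma}{2J_j}. \tag{4.1}$$
From the current point, perform a $\theta_j$-cycle of length $n+j$.

As long as the steps satisfy the strong Wolfe conditions, this is the restarted Dai–Yuan method. In particular, with exact line searches it minimizes a strictly convex quadratic in at most $n$ iterations.

**Theorem 4.2.** Let assumption 2.1 hold, and suppose that the iterates of algorithm 4.1 are bounded. Put $f_\infty=\lim_{k\to\infty}f(x_k)$.

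(1) Some cluster point of $\{x_k\}$ is stationary.

(2) If assumption 2.3 holds at every stationary cluster point, there are $C,c>0$ such that
$$f(x_k)-f_\infty\le Ce^{-c\sqrt k}\qquad\text{for all }k. \tag{4.2}$$

*Proof.* Let $z$ be a nonstationary point. The set $\partial f(z)$ is compact and convex, and $\partial f$ is upper semicontinuous. So there is $\rho>0$ such that the bounds required by lemma 2.2 hold on $B(z,2\rho)$. Thus every cycle that starts in $B(z,\rho)$, is long enough, and has $\theta$ small enough, reduces $f$ by at least a fixed amount. There can be only finitely many such cycles.

For the cycles $j=2^i$, the lengths tend to infinity and $\theta_j\to0$. Every cluster point of their starting points is therefore stationary. This proves (1).

The cluster points form a compact set on which $f=f_\infty$. Around each nonstationary one take the ball just described, and around each stationary one take the ball of theorem 2.5. The interiors of finitely many of these balls cover the set, and so contain all late iterates.

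Choose a power of two $J$ such that $\theta=(1-\sigma)/(2J)$ is small enough for all these balls. The cycles $j=(2i+1)J$ use this value of $\theta$. Let $\Delta_i$ be the value of $f-f_\infty$ at the start of cycle $(2i+1)J$.

For all large $i$, this cycle starts in a ball of theorem 2.5. Either (2.20) holds and the error contracts, or (2.20) fails and $\Delta_i\le\exp(-\theta(2i+1)J/C_1)$. Since $f$ decreases, there are $c_1>0$ and $\eta\in(0,1)$ such that
$$\Delta_{i+1}\le\max\{(1-\eta)\Delta_i,\;e^{-c_1i}\}$$
for all large $i$. Hence $\Delta_i$ tends to zero at least geometrically. The first $j$ cycles contain at most $j(n+j)$ iterations, and (4.2) follows. □

For convex functions, the estimate is uniform in the starting point.

**Corollary 4.3.** Let $f$ be convex with a unique minimizer $x^*$, and let assumptions 2.1 and 2.3 hold. For every bounded set $X$ there is $C$ such that, for all $x_1\in X$ and $0<\varepsilon\le1/2$, algorithm 4.1 achieves $f(x_k)-f(x^*)\le\varepsilon$ within $C\log^2(1/\varepsilon)$ iterations.

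*Proof.* All the runs stay in one compact level set. Its part outside the interior of $B(x^*,\rho_1)$ is compact and contains no stationary point. Cover this part by finitely many balls as in the preceding proof, and choose $J$ and $\theta$ in the same way. Among the cycles $j=(2i+1)J$, the number that start outside $B(x^*,\rho_1)$ is then bounded independently of the run.

Once $j\ge C_1\theta^{-1}\log(1/\varepsilon)$, each of the others multiplies the error by at most $1-\eta$, unless the error is already at most $\varepsilon$. So $O(\log(1/\varepsilon))$ cycles suffice. □

On $|u|+v^2$, with starting points in the unit ball, the worst-case count thus falls from at least order $1/\varepsilon$ inside the interval (1.8) to $O(\log^2(1/\varepsilon))$.

For the functions (3.1), the numbers $m,\mu,G,L,\rho_0$ can be chosen independently of $N$. For large $N$, the whole run from (3.2) lies in $B(0,\rho_1)$. Algorithm 4.1 then reaches the accuracy of theorem 3.2 in $O(N)$ cycles of length $O(N)$. Since its factors satisfy $0\le\xi_k\le3/2$, it attains the lower bound of that theorem up to a constant factor.

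Finally, for finite minimax problems the nondegeneracy hypothesis holds generically, without convexity.

**Corollary 4.4.** Let $F_1,\dots,F_m$ be $C^\infty$ functions on $\mathbb R^n$, let
$$f(x)=\max_i\{F_i(x)+s_i\}-w^Tx,$$
and let $g(x)$ be the gradient of an active piece. For almost every $s\in\mathbb R^m$, and then for almost every $w\in\mathbb R^n$, every bounded run of algorithm 4.1 satisfying assumption 2.1 obeys (4.2), and $f_\infty$ is a stationary value.

*Proof.* For an index set $I$, let $\mathcal M_I$ be the set on which the functions $F_i+s_i$, $i\in I$, agree. Apply Sard's theorem to their differences. For almost every $s$, each nonempty $\mathcal M_I$ is a manifold of dimension $n+1-|I|$ on which the gradients $\nabla F_i$, $i\in I$, are affinely independent.

Fix such an $s$. For almost every $w$, the restriction of $F_i(x)-w^Tx$, $i\in I$, to each $\mathcal M_I$ has only nondegenerate critical points [9, chapter 1, section 7].

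Suppose that a stationary point with active set $I$ has a zero multiplier for some $i'\in I$. Then $w$ lies in the image of the map
$$(x,\omega)\mapsto\sum_{i\in I\setminus\{i'\}}\omega_i\nabla F_i(x),\qquad x\in\mathcal M_I,\quad\sum_i\omega_i=1.$$
The domain of this map has dimension $n-1$, so its image is a null set.

For the remaining $w$, every stationary point satisfies the three conditions listed after assumption 2.3. Theorem 4.2 now applies. □

## 5. Conclusions and discussions

The bound $|\xi_k|\le1$ yields global convergence in [6] because it limits the growth of the normalized directions. On a ridge, the same limit forces slow convergence in the worst case. We have shown that a slight amplification, combined with restarts, keeps a global convergence guarantee and reduces the number of iterations to $O(\log^2(1/\varepsilon))$ on nondegenerate piecewise smooth problems. It is triggered by exactly those steps that the weak Wolfe conditions accept and the strong conditions reject.

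The results have several limitations.

- They count line searches, not function evaluations, so they are not directly comparable with the evaluation bound of [8].
- The constants in lemma 2.4 are exponential in the number of pieces, and no numerical experiments have been made.
- The proof uses both nondegeneracy and the finiteness of the number of pieces. It does not cover, for example, the largest eigenvalue of a matrix at a point of higher multiplicity.
- Theorem 3.2 requires bounded amplification and a dimension of order $\log(1/\varepsilon)$. It does not exclude linear convergence in a fixed dimension, or with unbounded factors $\xi_k$.
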